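# Lattice-based Iterative Pruning: A Study of the Query Complexity of Unconstrained Dr-submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu showed that a possibly negative dr-submodular function on a box in $\{0,\dots,B\}^d$ can be maximized within a factor $1/2$, provided that the two corners left by lattice-based iterative pruning have non-negative total value. Their method can take $\Omega(B)$ value queries. We show that under the same condition, for fixed $d\ge4$ and growing $B$, the randomized query complexity is $(\log B)^{\Theta(\log d)}$. First, we construct instances that pruning shrinks to a single point, but on which any positive ratio needs $(\log B)^{\log_3d-O(1)}$ queries. They also rule out $\mathrm{poly}(d,\log B)$ queries, which suffice for non-negative functions. These instances are continuous profit maximization problems with a fixed campaign cost. Without that cost, the bound holds for finding an optimal vector. Then, we give a randomized $(1-\varepsilon)$-approximation with $C(d,\varepsilon)(\log B)^{8\log_2d+7}$ queries for every dr-submodular function satisfying the condition.

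## I. Introduction

Viral marketing in online social networks pays a few users in the hope that their influence reaches many others [1]. Profit maximization subtracts the payment from the influence spread [2]. Guo and Wu [3] extended it to marketing vectors with $d$ actions and up to $B$ units per action. They called this problem CPM-MS and treated it as a case of unconstrained dr-submodular maximization (UDSM). Because profit can be negative, double greedy has no ratio by itself. They therefore shrink the domain to a box $[\boldsymbol g^\circ,\boldsymbol h^\circ]$ by iterative pruning, and obtain a $(1/2)$-approximation whenever $f(\boldsymbol g^\circ)+f(\boldsymbol h^\circ)\ge0$.

Pruning may advance by only one unit per round, so this algorithm is pseudo-polynomial. For non-negative functions, $O(d\log B)$ queries give the same ratio [7]. It is natural to ask whether the weaker condition can be exploited as cheaply.

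In this paper, we show that it cannot, and we determine the exponent of $\log B$ up to a constant factor. Our hard instances are a concave quadratic on a tree plus one-variable terms, and pruning solves them exactly. Even so, for fixed $d\ge 4$, finding a vector of positive value takes $\Omega((\log B/\log\log B)^{\lfloor\log_3(2d+1)\rfloor-1})$ queries, and for $\log B=d^3$ it takes $d^{\Omega(\log d)}$ (Theorem 1). These instances have $f(\boldsymbol 0)<0$. For CPM-MS without a fixed cost, we get the bound for exact optimization (Corollary 1). Next, we prove that no instance satisfying the condition is much harder in terms of $B$ (Theorem 2). Computing the pruned box takes $\Omega(B)$ queries even for $d=2$, so our algorithm locates only the part of it that matters for the objective value. The factor $C(d,\varepsilon)$ is large, and all our bounds concern queries rather than running time.

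**Organization:** Sec. II reviews related work, and Sec. III formulates the problem. Sec. IV constructs the hard instances and proves the lower bound. Sec. V designs the algorithm, and Sec. VI concludes.

## II. Related Work

**Profit Maximization:** Tang *et al.* [2] combined pruning with double greedy for set functions. Reduction rules of this kind also appear in Goldengorin [8] and Mei *et al.* [9]. Guo and Wu [3] gave the lattice version. We know of no earlier algorithm under their condition that is sublinear in $B$.

**(Dr-)submodular maximization:** For non-negative set functions, Buchbinder *et al.* [4] achieved the ratio $1/2$, which is optimal with polynomially many queries by Feige *et al.* [5]. Soma and Yoshida [6] and Ene and Nguyen [7] obtained logarithmic dependence on $B$ on the lattice, again assuming non-negativity.

**Monotone fixed points:** Etessami *et al.* [10] related Tarski fixed points to supermodular games and showed that extremal fixed points are hard to find. Chen *et al.* [11] proved that finding some fixed point on $[B]^d$ takes $(\log B)^{\Theta(\log d)}$ queries, up to a factor $5^d$. Related lower bounds are in [12], [13].

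We borrow two ideas from this work. One is to gain a logarithmic factor each time the dimension is multiplied by a constant. The other, from [11], is to recurse on the smaller side of a partition of the coordinates. Their theorems do not imply ours. Their hard maps are not given as best responses of a dr-submodular objective, whose values could reveal more. In the other direction, an arbitrary fixed point can have zero profit.

## III. Problem Formulation

### A. Dr-submodularity and Profit

Let $\boldsymbol b\in\mathbb Z_+^d$ with $\|\boldsymbol b\|_\infty\le B$ and $B\ge2$. A function $f$ on the integer box $[\boldsymbol0,\boldsymbol b]$ is *dr-submodular* if every marginal gain $f(\boldsymbol x+\boldsymbol e_i)-f(\boldsymbol x)$ is non-increasing in $\boldsymbol x$. Write $M=\max f$.

In CPM-MS, user $u$ becomes a seed with a monotone dr-submodular probability $h_u(\boldsymbol x)$. The profit is the expected spread minus a linear cost. On a network without edges, it equals $\sum_uh_u(\boldsymbol x)-\sum_ic_ix_i$.

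### B. Lattice-based Iterative Pruning

Let $\alpha^-_i(\boldsymbol x)$ and $\alpha^+_i(\boldsymbol x)$ be the smallest and largest maximizers of $f$ in coordinate $i$ when the other coordinates are fixed at $\boldsymbol x$. Both maps $\alpha^\pm$ reverse the order. Pruning starts from $[\boldsymbol g_0,\boldsymbol h_0]=[\boldsymbol0,\boldsymbol b]$ and sets
$$\boldsymbol g_{t+1}=\alpha^-(\boldsymbol h_t),\qquad \boldsymbol h_{t+1}=\alpha^+(\boldsymbol g_t).$$
The boxes are nested, and their limit $\pi^\circ=[\boldsymbol g^\circ,\boldsymbol h^\circ]$ contains every optimal vector [3, Lemma 4].

(When the marginal gain at $\boldsymbol g_t$ is negative, the pseudocode in [3] leaves the upper bound unchanged, whereas its definition of the first round lowers it to the lower bound. We use the latter rule in every round.)

**Problem 1.** *Given a value oracle for a dr-submodular $f$ with*
$$f(\boldsymbol g^\circ)+f(\boldsymbol h^\circ)\ge0,\tag{1}$$
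*approximate the maximum of $f$ with as few queries as possible.*

**Lemma 1.** *Every fixed point of the monotone map $\alpha^-\circ\alpha^-$ lies in $\pi^\circ$. If (1) holds, then $|f|\le M$ on $\pi^\circ$.*

*Proof.* The map $\alpha^-$ sends $[\boldsymbol g_t,\boldsymbol h_t]$ into $[\boldsymbol g_{t+1},\boldsymbol h_{t+1}]$, which gives the first claim. For $\boldsymbol x\in\pi^\circ$, dr-submodularity gives $f(\boldsymbol x)+f(\boldsymbol g^\circ+\boldsymbol h^\circ-\boldsymbol x)\ge f(\boldsymbol g^\circ)+f(\boldsymbol h^\circ)\ge0$. ∎

**Remark 1.** As with extremal fixed points [10], computing $\pi^\circ$ needs $\Omega(B)$ queries. For a hidden $0<s<B$, put $y=B-x_2$ and
$$f=-2(x_1-y)(x_1-y-1)+x_1+y+2\cdot\mathbf 1[x_1=s].$$
This function is dr-submodular. The best responses are $y=x_1$ and $x_1=\min\{y+1,B\}$, except that $y=s$ gives $x_1=s$. Hence $g^\circ_1=s$, and only queries with $x_1=s$ see the last term.

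## IV. Hard Instances and Their Properties

We place the coordinates on a tree. Each node hides its function in a tiny imbalance among the response curves of its children. To read it, one must evaluate two of those curves at almost the same argument. Queries evaluate only the inverse curves, so aligning two of them takes many steps. This cost multiplies along the tree.

### A. Construction

Fix integers $r\ge1$ and $H\ge3$. Take the complete ternary tree of depth $r$, with root $o$ and $d=(3^{r+1}-1)/2$ nodes. Let $|v|$ be the depth of $v$ and $\hat v$ its parent. Put $q=(4H)^r$ and $m=q^4$, and define
$$\lambda_{0,1}=1/m,\quad \lambda_{k,j+1}=\lambda_{k,j}/m^3,\quad \delta_k=\lambda_{k,2H+1},\quad \lambda_{k+1,1}=\delta_k^7 .$$
Let $N=1/\delta_r$ and $B=2N$. Since $\log_m(1/\delta_k)=7^k(7H+1)-H$, we have
$$\log B=O(r7^rH\log H)=O(d^2H\log H).\tag{2}$$

Let $\Lambda(u)=(1-|u|)_+$, and let $\beta(u)=\int_{u-1/2}^{u+1/2}\Lambda$ be the quadratic B-spline. It vanishes for $|u|\ge3/2$, and $|\beta'(u)|\ge1/2$ for $1/2\le|u|\le1$. The integer translates of $\Lambda$ sum to $1$, as do those of $\beta$. The translates of $|\beta'|$ and $|\beta''|$ sum to at most $2$ and $4$.

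Draw $\theta$ uniformly from $\{i/q^2:0\le i<q^2/2\}$, and set $P_o(s)=(s-\theta)^2/2$. Suppose $P_v$ is defined for an internal node $v$ of depth $k$. Write $\lambda_j=\lambda_{k,j}$, $\delta=\delta_k$ and $Y_i=\lfloor P_v(i\delta)/\delta^2\rfloor$. Make the following independent choices for every $i\in\mathbb Z$.

- For each $j\le2H$, draw $X_1,X_2,X_3$ uniformly from $[m]$. The three children $c$ receive the coefficients $\xi_c(j,i)=X_1-X_2$, $X_2-X_3$ and $X_3-X_1$, respectively.
- Draw $U_i$ uniformly from $\{0,\dots,\delta^{-4}-1\}$. The first two children receive the *shares* $\zeta_c(i)=U_i$ and $-((U_i+Y_i)\bmod\delta^{-4})$. The third has $\zeta_c(i)=0$. This is standard additive secret sharing.

For each child $c$, define
$$\tilde G_c(t)=\frac{t^2}2+\frac1{m^2}\sum_{j\le 2H}\sum_i\lambda_j^2\,\xi_c(j,i)\,\beta\Big(\frac t{\lambda_j}-i\Big),\qquad G_c(t)=\tilde G_c(t)+\delta^7\sum_i\zeta_c(i)\,\beta\Big(\frac t\delta-i\Big),$$
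$$S_c=G_c',\qquad \tilde S_c=\tilde G_c',\qquad P_c(s)=\max_t\{st-G_c(t)\}-s^2/2 .$$
By the bounds on $\beta$, the slopes of $S_c$ and $\tilde S_c$ differ from $1$ by at most $8H/m+4\delta$, so they lie in $[1/2,2]$. The same bounds give
$$|S_c-\tilde S_c|\le2\delta^2,\qquad |S_c(t)-t|\le1/m,\qquad |G_c(t)-t^2/2|\le m^{-2}.\tag{3}$$
Thus $|P_c|\le m^{-2}$. Moreover, $P_c'(s)=S_c^{-1}(s)-s$ is $1$-Lipschitz and bounded by $1/m$ in absolute value.

Finally, let $w_r=1$, $w_k=\delta_k^5w_{k+1}$, $R=1/(2q^2)$ and $\kappa(u)=(R-|u|)_+^2/4$. For $\boldsymbol x\in\{0,\dots,B\}^d$, put $y_v=(-1)^{|v|}(x_v/N-1)$ and
$$f(\boldsymbol x)=\Phi(\boldsymbol y)=-\sum_{v\ne o}\frac{w_{|v|}}2(y_v-y_{\hat v})^2-\sum_{v\text{ leaf}}\big(P_v(y_v)-\kappa(y_v-\theta)\big)-\frac{3^r}{32m}.$$

**Lemma 2.** *The function $f$ is dr-submodular, and $\Phi(\theta\boldsymbol 1)>0$. If every leaf has $|y_v-\theta|\ge R$, then $\Phi(\boldsymbol y)<0$.*

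*Proof.* The only cross terms are $w_{|v|}y_vy_{\hat v}$. Their coefficients in $\boldsymbol x$ are negative because the signs alternate. Concavity in an internal coordinate is clear. At a leaf,
$$\partial_v\Phi=y_{\hat v}-S_v^{-1}(y_v)+\kappa'(y_v-\theta).\tag{4}$$
This is non-increasing in $y_v$, because $S_v^{-1}$ has slope at least $1/2$, while $\kappa'$ has slope at most $1/2$ and jumps only downward. The remaining claims follow from $\kappa(0)=1/(16m)$ and $|P_v|\le m^{-2}$. ∎

### B. Pruning Solves the Instances

Call an instance *regular* if $0\le U_i+Y_i<\delta^{-4}$ at every internal node whenever $|i\delta|\le2$. There are at most $5/\delta$ such indices per node, and each has $|Y_i|\le4/\delta^2$. So an instance is regular with probability at least $1-20d\delta_0\ge3/4$.

**Lemma 3.** *In a regular instance, every internal node $v$ of depth $k$ satisfies*
$$\Big|\sum_{c:\hat c=v}(S_c(s)-s)+\delta_k^5P_v'(s)\Big|\le3\delta_k^6\qquad(|s|\le1).$$

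*Proof.* The coefficients $\xi$ cancel, and the relevant shares sum to $-Y_i$. Summation by parts gives
$$\sum_c(S_c(s)-s)=-\delta^5\sum_i\delta(Y_{i+1}-Y_i)\,\Lambda(s/\delta-i-1/2).$$
Each $\delta(Y_{i+1}-Y_i)$ is within $\delta$ of the mean of $P_v'$ on $[i\delta,(i+1)\delta]$. When its weight is positive, that interval lies within $3\delta/2$ of $s$. Now use that $P_v'$ is $1$-Lipschitz. ∎

**Lemma 4.** *In a regular instance, $\boldsymbol g^\circ=\boldsymbol h^\circ$ is the point $\boldsymbol y=\theta\boldsymbol 1$. In particular, (1) holds.*

*Proof.* Consider the vector equal to $\boldsymbol g^\circ$ at even depths and to $\boldsymbol h^\circ$ at odd depths. Best responses depend only on tree neighbors, so no change of one coordinate improves this vector. The same holds with the parities exchanged. It therefore suffices to show that a grid point $\boldsymbol y$ with no improving step of size $1/N$ equals $\theta\boldsymbol1$. We prove $\boldsymbol y\succeq\theta\boldsymbol1$ by the classical method of sliding a subsolution. The reverse inequality is symmetric.

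Put $E_o=\theta-y_o$, and $E_v=y_{\hat v}-S_v^{-1}(y_v)$ for $v\ne o$. By Lemma 3, an internal node of depth $k$ with $|y_v|\le1$ satisfies
$$\partial_v\Phi\ge w_k(E_v-3\delta_k)+w_{k+1}\sum_{c:\hat c=v}(y_c-S_c(y_v)).\tag{5}$$
For $-2\le\tau\le\theta-R/4$, define $\boldsymbol p(\tau)$ by $p_o=\tau$ and $p_v=S_v(p_{\hat v})-10\delta_{|v|}$. Then $|p_v-\tau|\le2r/m\le R/8$, and $E_v\ge5\delta_{|v|}$ at $\boldsymbol p(\tau)$ for every $v$.

Initially $\boldsymbol p(-2)\preceq\boldsymbol y$. If this fails at $\tau=\theta-R/4$, then some $\tau$ has $\boldsymbol p(\tau)\preceq\boldsymbol y$ with equality at a node $v$. Here $y_v\le\theta-R/8$, and $\partial_v\Phi(\boldsymbol y)\ge\partial_v\Phi(\boldsymbol p(\tau))$.

- If $v$ is internal, (5) makes this derivative at least $w_{k+1}(2\delta_k^6-30\delta_{k+1})\ge w_{k+1}\delta_k^6$. Over one upward step it falls by at most $4w_{k+1}/N\le4w_{k+1}\delta_k^7$.
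- If $v$ is a leaf, (4) makes it at least $5\delta_r$, and it falls by at most $2\delta_r$.

In both cases the step improves $\Phi$, a contradiction. Hence $\boldsymbol y\succeq(\theta-R/2)\boldsymbol1$.

Now suppose $\min_vy_v<\theta$, and take a deepest node $v$ attaining the minimum. If $v$ is a leaf, (4) is at least $R/4-1/m-1/N>0$ throughout its upward step. Otherwise its children are strictly higher, and the step gains at least $(3w_{k+1}-w_k)/(2N^2)>0$. Both cases are contradictions. ∎

### C. Lower Bound

Fix a deterministic algorithm that makes fewer than $(H/3)^r$ queries. Draw an instance without conditioning on regularity. Run the algorithm on $\Phi_0$, which is $\Phi$ with the $\kappa$ terms removed. We answer each query by calling Algorithm 1 once per leaf, so there are fewer than $H^r$ *leaf reads*. Each node has its own copy of the real line, on which marks are placed.

> **Algorithm 1: Read$(v,s)$**
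> 1. If $v=o$, abort the simulation. Otherwise use the scales $\lambda_j,\delta$ of $\hat v$.
> 2. Place a *mark* of color $v$ at $t=\tilde S_v^{-1}(s)$ on the line of $\hat v$.
> 3. Expose every $\xi_v(j,i)$ with $|t-i\lambda_j|<2\lambda_j$.
> 4. If $v$ holds shares, do the following for each $i$ with $|t-i\delta|<2\delta$. If the other share with index $i$ is exposed, first call Read$(\hat v,i\delta)$. Then expose $\zeta_v(i)$.
> 5. Return $P_v(s)$.

The exposed coefficients certify $\tilde S_v(t)=s$ and determine $G_v$ within $\delta/2$ of $t$. By (3), the maximizer defining $P_v(s)$ lies in that interval, so they also determine the answer. Each call makes at most four further calls. Hence there are fewer than $q$ marks.

**Lemma 5.** *Condition on the history just before a mark is placed, or at the end of a run that does not abort. Then $(\theta,\xi)$ has its prior distribution, conditioned only on the exposed entries of $\xi$.*

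*Proof.* By induction along the run, a given history occurs exactly when all exposed coefficients take their recorded values. Fix any $(\theta,\xi)$ that agrees with the exposed entries, and draw the variables $U_i$ from the root downward.

If at least one share of a pair is exposed, exactly one value of $U_i$ gives that share its recorded value, whatever $Y_i$ is. Suppose both shares of a pair created at node $u$ are exposed. Then Read$(u,i\delta)$ was completed, and $u\ne o$. The coefficients of $u$ that have already been matched force the recorded $Y_i$, so the second share matches too. Thus the probability of the history is the same for all such $(\theta,\xi)$. ∎

A *close call* consists of an index $j\le2H$, a mark $t$, and a later mark $t'$ of another color on the same line, such that:

- $|t-t'|\le4\lambda_{j+1}$, and
- every mark placed before $t'$ within $3\lambda_j$ of $t$ has the color of $t$.

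**Lemma 6.** *A close call occurs with probability at most $1/(2q)$.*

*Proof.* Condition on the history just before Read$(v,s)$ places $t'$. Fix $j$ and an earlier mark $t$ of another color satisfying the second condition. Choose $i$ with $1/2\le|t/\lambda_j-i|\le1$. Any mark exposing an entry of the triple $\xi_\cdot(j,i)$ lies within $3\lambda_j$ of $t$. So only the entry with the color of $t$ is exposed.

By Lemma 5, even given all other triples, $\xi_v(j,i)$ takes each value with probability at most $1/m$. Changing it by one changes $\tilde S_v(t)$ by at least $\lambda_j/(2m^2)>16\lambda_{j+1}$. A close call requires $|\tilde S_v(t)-s|\le8\lambda_{j+1}$, so at most one value produces it. The union bound gives $2Hq^2/m\le1/(2q)$. ∎

**Lemma 7.** *If there is no close call, the simulation does not abort.*

*Proof.* Suppose Read$(v,s)$ is called at an internal node. Its line then has marks of two colors within $2\delta$ of $s$. We claim that for each $j\le2H$, some mark has distance from $s$ in $(2\lambda_{j+1},4\lambda_j]$.

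If not, consider the marks within $2\lambda_{j+1}$ of $s$. Let $t$ be the earliest, and $t'$ the earliest of another color. Every mark within $3\lambda_j$ of $t$ is within $4\lambda_j$ of $s$, so it belongs to this group. Hence $j,t,t'$ form a close call, which proves the claim. Taking odd $j$, we obtain $H$ marks within $4\lambda_1$ of $s$ that are pairwise at least $\delta$ apart.

Give each leaf read a *shadow* on the line of every ancestor by applying the maps $\tilde S^{-1}$ along the path to its argument. We show that a call Read$(v,s)$ at depth $k$ requires $H^{r-k}$ leaf reads below $v$ whose shadows are within $5\lambda_{k,1}$ of $s$.

This is trivial for $k=r$. For $k<r$, apply it to the calls that placed the $H$ marks above. Since $\tilde S^{-1}$ is $2$-Lipschitz, each mark has $H^{r-k-1}$ shadows within $10\delta_k^7<\delta_k/2$ of it. These sets are disjoint, which completes the induction. A call at the root would thus require $H^r$ leaf reads. ∎

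**Theorem 1.** *Let $r\ge1$, $H\ge3$ and $d=(3^{r+1}-1)/2$. There is a family of dr-submodular functions with $\log B=O(d^2H\log H)$, $\boldsymbol g^\circ=\boldsymbol h^\circ$ and $M>0$ with the following property. On some member, any given randomized algorithm making fewer than $(H/3)^r$ queries returns a vector of positive value with probability at most $2(4H)^{-r}$.*

*Proof.* Fix the coins of the algorithm. By Lemmas 6 and 7, its run on $\Phi_0$ aborts with probability at most $1/(2q)$. Otherwise $\theta$ is still uniform, by Lemma 5. The queries and the output contain at most $2H^r$ leaf coordinates, and each is at distance less than $R$ from at most one possible $\theta$. So some such coordinate is that close to $\theta$ with probability at most $4H^r/q^2\le1/q$.

If none is, the run on $\Phi$ is identical, and its output has negative value by Lemma 2. Conditioning on regularity increases the total $3/(2q)$ to at most $2/q$. Now average over the coins and apply (2) and Lemma 4. ∎

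On that member, the expected value of the output is at most $2M/q$. For general $d\ge4$ and large $B$, pad with coordinates having $b_i=0$, and take $H=\Theta(\log B/(d^2\log\log B))$. Any fixed positive ratio for Problem 1, in expectation or with constant probability, then needs
$$\Big(\Omega\Big(\frac{\log B}{d^2\log\log B}\Big)\Big)^{\lfloor\log_3(2d+1)\rfloor-1}$$
queries. For $\log B=d^3$, this is $d^{\Omega(\log d)}$.

**Corollary 1.** *Theorem 1 holds for CPM-MS with an additional fixed cost, even on networks without edges. Without the fixed cost, the same bound, less one query, holds for finding an optimal vector or any vector of $\pi^\circ$.*

*Proof.* Write $f(\boldsymbol x)-f(\boldsymbol0)=\sum_v\varphi_v(x_v)-\sum_{uv}a_{uv}^2x_ux_v$, where $uv$ ranges over tree edges and $0<a_{uv}\le1$. Each $\varphi_v$ is concave, vanishes at $0$, and has increments in $[-1,1]$. Let $\gamma=1/(2B)$.

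Create a user for each tree node with strategy function $\gamma^2(\varphi_v(x_v)+x_v)$. Create a user for each tree edge with strategy function $1-(1-\gamma a_{uv}x_u)(1-\gamma a_{uv}x_v)$. With unit costs $c_v=\gamma^2+\gamma\sum_ua_{uv}$, the profit is $\gamma^2(f(\boldsymbol x)-f(\boldsymbol0))$. The fixed cost $-\gamma^2f(\boldsymbol0)>0$ turns it into $\gamma^2f$. ∎

## V. Algorithms Design

Pruning can stop at an isolated obstacle, as in Remark 1. However, stepping over a few obstacles costs little profit, so we only need to detect long chains of them. We first solve that detection problem. Throughout, $C$ denotes quantities that do not depend on $B$.

### A. Stable Vectors and Chains

A *system* on $n$ coordinates consists of testable predicates "$a$ *holds* at $\boldsymbol w$", for $a\in[n]$ and $\boldsymbol w\in\mathbb R^n$, with two properties.

- **(S1)** If $a$ holds at $\boldsymbol w$, $\boldsymbol w'\succeq\boldsymbol w$ and $w'_a=w_a$, then $a$ holds at $\boldsymbol w'$.
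- **(S2)** Each axis has at most $B+1$ breakpoints. No predicate changes when one coordinate moves along a segment containing none of them.

Fixing some coordinates, or translating and positively scaling axes, again gives a system.

A vector is *stable* if all coordinates hold at it. A vector $\boldsymbol u$ is *supported over* $\boldsymbol c$ if every $a$ with $u_a>c_a$ holds at $\boldsymbol u$. By (S1), this property is preserved by the coordinatewise maximum $\vee$. A *$K$-chain* in a cube of side $s$ is a map $\boldsymbol p$ from $[0,s/K]$ to stable vectors of the cube such that
$$\boldsymbol p(\tau')-\boldsymbol p(\tau)\succeq(\tau'-\tau)\boldsymbol1\qquad(\tau'\ge\tau).$$

**Lemma 8.** *There is a randomized procedure Find that, given a system, a cube and $K\ge1$, either fails or returns a stable vector dominating the lower corner of the cube. If the cube contains a $K$-chain, it succeeds with probability at least $1/2$. It uses $C(n,K)(\log B)^{3+3\log_{4/3}n}$ tests.*

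We prove this in the next subsection by induction on $n$. A system with no coordinates is trivial.

### B. Finding a Stable Vector

Normalize the cube to $[0,1]^n$, and put
$$K_1=32nK,\quad K_2=16nK_1,\quad D=2K_1+2,\quad I=\lceil\log_2(2n(B+1))\rceil .$$
The *scales* are $\sigma_i=2^{-i}/(8K)$ for $0\le i\le I$. A set of coordinates is *small* if its size is at most $3n/4$. All recursive calls are on small sets and use the parameter $K_2$. For now, assume that each of them succeeds whenever its cube contains a $K_2$-chain.

Let $\boldsymbol p$ be a $K$-chain. Call a time $\tau\in[1/(4K),3/(4K)]$ *good* if every $p_a(\tau)$ is farther than $\sigma_I$ from the breakpoints, and
$$\|\boldsymbol p(\tau')-\boldsymbol p(\tau)\|_\infty\le K_1|\tau'-\tau|\quad\text{for all }\tau'.\tag{6}$$
The monotone function $\sum_ap_a$ increases by at most $n$. By the Hardy–Littlewood maximal inequality, (6) fails on a set of measure at most $4n/K_1=1/(8K)$. The breakpoints exclude measure at most $2n(B+1)\sigma_I\le1/(8K)$. So the good times have measure at least $1/(4K)$.

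> **Algorithm 2: Lift$(J,\boldsymbol c)$**, for a small set $J$
> 1. Set $\boldsymbol v=\boldsymbol c$ outside $J$ and $\boldsymbol v=\boldsymbol0$ on $J$.
> 2. For $\rho=\sigma_0,\dots,\sigma_I$:
>    - Consider every nonempty $S\subseteq J$ and every cube in $\mathbb R^S$ of side $2K_1\rho$ whose lower corner lies in $(\rho/2)\mathbb Z^S$, within $\ell_\infty$-distance $4K_1\rho$ of $\boldsymbol v_S$. Call Find on it, with the other coordinates fixed at $\boldsymbol v$.
>    - Replace $\boldsymbol v$ by its maximum with all returned vectors.
> 3. Return $\boldsymbol v$.

For $\boldsymbol c\succeq\boldsymbol0$, the output is supported over $\boldsymbol c$. It depends on $\boldsymbol c$ only outside $J$. We give each such argument its own random tape, fixed in advance, so that Lift is a function.

**Lemma 9.** *Let $\tau$ be good and let $\omega$ be a scale. If $\boldsymbol c\succeq\boldsymbol p(\tau-\omega)$ outside $J$, then Lift$(J,\boldsymbol c)\succeq\boldsymbol p(\tau-2\omega)$.*

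*Proof.* We show that $\boldsymbol v\succeq\boldsymbol p(\tau-2\rho)$ after each round $\rho\ge\omega$. Before that round, $\boldsymbol v\succeq\boldsymbol p(\tau)-4K_1\rho\boldsymbol1$. This is trivial in the first round and follows from (6) afterwards.

For $\tau'\in[\tau-3\rho/2,\tau-\rho]$, the set $\{a:p_a(\tau')>v_a\}$ is contained in $J$ and grows with $\tau'$. It therefore equals one set $S$ on a closed interval of length $\rho/(8n)$. Coordinates outside $S$ already satisfy the claim.

If $S\ne\emptyset$, choose a point of $(\rho/2)\mathbb Z^S$ between $\boldsymbol p_S(\tau-2\rho)$ and $\boldsymbol p_S(\tau-3\rho/2)$. This point and $\boldsymbol v_S$ both lie below $\boldsymbol p_S(\tau)$ and within $4K_1\rho$ of it, so the cube with this lower corner is tried. By (6) and (S1), the restriction of $\boldsymbol p_S$ to our interval is a $K_2$-chain in that cube. The returned vector dominates $\boldsymbol p_S(\tau-2\rho)$. ∎

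Find maintains a list of *states* $(Z,\boldsymbol c,\boldsymbol u)$. Outside $Z$, the vector $\boldsymbol c$ is a guess for a chain point, rounded down to the current scale. On $Z$ we set $\boldsymbol c=\boldsymbol0$, because $\boldsymbol u$ has already passed the guess there.

We say that $(Z,\boldsymbol c',\cdot)$ *beats* $(Z,\boldsymbol c,\cdot)$ at scale $\sigma$ if, for some $\omega\in\{\sigma,2\sigma,4\sigma,\dots\}$,
$$J=Z\cup\{a:c_a+\sigma>c'_a+\omega\}\text{ is small, and }c_a\ge c'_a+D\omega\text{ for some }a.\tag{7}$$

> **Algorithm 3: One attempt of Find**
>
> Draw a uniform set $A\subseteq[n]$ with $|A|>3n/4$, and a uniform $\ell\in\sigma_I\mathbb Z\cap[0,n]$. Start with the states $(\emptyset,\boldsymbol c,\boldsymbol 0)$ for all $\boldsymbol c\in\sigma_0\mathbb Z^n\cap[0,1]^n$. For $\sigma=\sigma_0,\dots,\sigma_I$:
> 1. For each state, compute Lift$(J,\boldsymbol c)$ for all small $J\supseteq Z$, and let $\boldsymbol v$ be their maximum. Set $\boldsymbol u\leftarrow\boldsymbol u\vee\boldsymbol v$. Add every $a$ with $v_a\ge c_a+2\sigma$ to $Z$, and set $\boldsymbol c=\boldsymbol0$ on $Z$.
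> 2. For each state with $|Z|\ge n/4$, call Find on the coordinates outside $Z$, in the cube $[\boldsymbol c,\boldsymbol c+2\sigma\boldsymbol1]$, with $Z$ fixed at $\boldsymbol u$. If it succeeds, replace $\boldsymbol u$ by its maximum with the result.
> 3. If some state has a stable $\boldsymbol u$, return it.
> 4. Keep the states with $Z\cap A=\emptyset$ and $|\sum_{a\in A}c_a-\ell|\le n\sigma$. Merge states with equal $(Z,\boldsymbol c)$ by taking the maximum of their vectors $\boldsymbol u$. Then delete all beaten states simultaneously.
> 5. Split each state by adding $0$ or $\sigma/2$ to each $c_a$ with $a\notin Z$, keeping only $\boldsymbol c\in[0,1]^n$.

In every state, $\boldsymbol u$ remains supported over $\boldsymbol c$. After step 1 we also have $\boldsymbol u\succeq\boldsymbol c$, by the choice $J=Z$.

*Proof of Lemma 8.* **The list stays short.** Take two survivors $\boldsymbol c,\boldsymbol c'$ of step 4 with the same $Z$. Name them so that $c_a>c'_a$ on at most half of the coordinates outside $Z$. Since $|Z|<n/4$, the set $J$ in (7) is small for $\omega=\sigma$. Hence $\boldsymbol c\preceq\boldsymbol c'+D\sigma\boldsymbol1$. The constraint on the sums then gives $c'_a-c_a\le n(D+2)\sigma$ for all $a\in A$.

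Now exchange their roles and take $\omega\in[n(D+3)\sigma,2n(D+3)\sigma)$. The set $J$ misses $A$, so it is small. Hence $\boldsymbol c'\preceq\boldsymbol c+D\omega\boldsymbol1$. Survivors with the same $Z$ are thus within $O(nD^2)\sigma$ of each other, and the list has size $C(n,K)$.

**The random choice is often right.** Fix the tapes of Lift and a good time $\tau$. Define the *track* of $\tau$ as follows. Start with $Z=\emptyset$. At each scale, let $\boldsymbol c$ be $\boldsymbol p(\tau)$ rounded down outside $Z$, and update $Z$ as in step 1. Stop when $|Z|\ge n/4$ or after the last scale. The update does not use $\boldsymbol u$, so the track is independent of $A$ and $\ell$.

Let $A(\tau)$ be the complement of the last $Z$ on the track with $|Z|<n/4$. Let $\ell(\tau)$ be $\sum_{a\in A(\tau)}p_a(\tau)$ rounded down to a multiple of $\sigma_I$. Two times with the same pair $(A(\tau),\ell(\tau))$ differ by at most $\sigma_I$. So good times give at least $1/(4K\sigma_I)$ distinct pairs, out of at most $2^{n+1}n/\sigma_I$. The algorithm draws such a pair with probability at least $\gamma=1/(2^{n+3}nK)$. Suppose it draws the pair of $\tau$.

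**The track survives.** Before its final round, the track passes both conditions of step 4. Suppose it is beaten by $(Z,\boldsymbol c',\cdot)$, with $\omega,J,a$ as in (7). Then $\omega\le1/D$, so $\omega$ is a scale. For $e\notin J$,
$$p_e(\tau-\omega)\le p_e(\tau)-\omega<c_e+\sigma-\omega\le c'_e .$$
By Lemma 9 and (6), coordinate $a$ of Lift$(J,\boldsymbol c')$ is at least $c_a-2K_1\omega\ge c'_a+2\sigma$. This lift was computed in step 1 for the other state, so $a$ would have entered its set $Z$. But $c_a>0$ means $a\notin Z$, a contradiction.

**The track ends in success.** A coordinate $a$ entering $Z$ at scale $\sigma'$ has $u_a\ge p_a(\tau)+\sigma'$, and $\boldsymbol u$ never decreases. So in the final round, at scale $\sigma$, every $a\in Z$ satisfies $u_a\ge p_a(\tau)+\sigma>0$ and holds at $\boldsymbol u$.

- If $|Z|\ge n/4$, the times $[\tau,\tau+\sigma/K_1]$ give a $K_2$-chain for the call in step 2. Its result $\boldsymbol w$ dominates $\boldsymbol c$. Since $\boldsymbol u$ is supported over $\boldsymbol c$, the vector $\boldsymbol u\vee\boldsymbol w$ is stable.
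- Otherwise $\sigma=\sigma_I$. By (S2), the vector equal to $\boldsymbol p(\tau)$ on $Z$ and to $\boldsymbol c$ elsewhere is stable, and $\boldsymbol u$ dominates it. Coordinates with $u_a=c_a$ hold at $\boldsymbol u$ by (S1). The others hold because $\boldsymbol u$ is supported over $\boldsymbol c$.

**Cost.** An attempt makes $C\log^2B$ recursive calls and direct tests. Repeat each recursive call $C\log B$ times. Then the assumption on recursive calls fails with probability at most $\gamma/2$, so $O(1/\gamma)$ attempts suffice. Each level of recursion costs a factor $C\log^3B$, and there are at most $1+\log_{4/3}n$ levels. ∎

### C. Pruning by Blocks

We use the following result [11, Theorem 2]: for $k\ge3$, a fixed point of a monotone self-map of $[n]^k$ can be found deterministically with $O(5^k(\log n)^{\lceil\log_2k\rceil})$ evaluations. Apply it to $\alpha^-\circ\alpha^-$, clipping arguments to $\boldsymbol b$ and padding if $d<3$. One evaluation costs $O(d\log B)$ queries by binary search. By Lemma 1, we obtain a vector $\boldsymbol z\in\pi^\circ$. If $M=0$, it is optimal, so assume $M>0$.

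Fix signs $\boldsymbol s\in\{\pm1\}^d$. For $\boldsymbol w\in\mathbb R^d$, let $\boldsymbol x(\boldsymbol w)$ have coordinates $z_i+s_i\lceil (w_i)_+\rceil$, clipped to the domain. We say that $i$ holds at $\boldsymbol w$ if $w_i\le0$, or if
$$z_i+w_i\le\alpha_i^+(\boldsymbol z\wedge\boldsymbol x(\boldsymbol w))\ \ (s_i=+1),\qquad z_i-w_i\ge\alpha_i^-(\boldsymbol z\vee\boldsymbol x(\boldsymbol w))\ \ (s_i=-1).$$
This is a system with breakpoints $0,\dots,B$, and each test needs at most one marginal gain.

**Lemma 10.** *If $\boldsymbol w$ is stable, then $\boldsymbol x(\boldsymbol w)\in\pi^\circ$ and no clipping occurs.*

*Proof.* The defining inequalities exclude clipping. If $\boldsymbol x(\boldsymbol w)\in[\boldsymbol g_t,\boldsymbol h_t]$, they give $\boldsymbol z\wedge\alpha^-(\boldsymbol h_t)\preceq\boldsymbol x(\boldsymbol w)\preceq\boldsymbol z\vee\alpha^+(\boldsymbol g_t)$. Since $\boldsymbol z\in\pi^\circ$, these bounds are $\boldsymbol g_{t+1}$ and $\boldsymbol h_{t+1}$. ∎

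Let $L=\lceil\log_2B\rceil+1$ and $K=50d^2/\varepsilon$. Call $(2^{j-1},2^j]$, for $0\le j<L$, the $j$th *range*. A *block of order $\nu$* is one of $\nu$ equal parts of a range, where $\nu\le21L$ is a power of two.

**Lemma 11.** *Assume (1) and $f(\boldsymbol z)<(1-\varepsilon/2)M$. Then there are signs, a nonempty set of active coordinates, and a block for each active coordinate, with the following property. When the other coordinates are fixed at $0$ and the blocks are scaled to unit length, their product contains a $K$-chain on which $f(\boldsymbol x(\boldsymbol w))\ge(1-\varepsilon/2)M$.*

*Proof.* Take the signs of $\boldsymbol x^*-\boldsymbol z$ for an optimal $\boldsymbol x^*$. For $1\le l\le|x_i^*-z_i|$, consider moving coordinate $i$ from distance $l$ to distance $l-1$ from $z_i$. Let $\Delta_i(l)$ be the positive part of the largest loss of this move within $\pi^\circ$. Put $\Delta_i(l)=0$ for larger $l$.

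The largest loss occurs with the other coordinates at $\boldsymbol g^\circ$ if $s_i=+1$, and at $\boldsymbol h^\circ$ otherwise. So $\Delta_i$ is non-increasing, and its positive terms telescope. By Lemma 1, $\sum_l\Delta_i(l)\le2M$.

Divide range $j$ of coordinate $i$ into $\nu_{ij}$ blocks, where $\nu_{ij}$ is the least power of two that is at least
$$\max\{1,\ 2^j\Delta_i(\lfloor2^{j-1}\rfloor+1)L/M\}.$$
Comparing each range with the preceding one gives $\sum_j2^j\Delta_i(\lfloor2^{j-1}\rfloor+1)\le10M$. Hence $\sum_j\nu_{ij}\le21L$.

Start from $w_i=|x_i^*-z_i|$, and call $i$ active while $w_i>0$. Move $\boldsymbol w$ as follows.

- If one step of an active coordinate of $\boldsymbol x(\boldsymbol w)$ toward $\boldsymbol z$ increases $f$, set $w_i\leftarrow\lceil w_i\rceil-1$ instantly.
- Otherwise decrease all active coordinates continuously, at one block per unit of time. A coordinate reaching $1/2$ is set to $0$.

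When no instant move is available, $\boldsymbol w$ is stable by dr-submodularity, because $\boldsymbol z\wedge\boldsymbol x(\boldsymbol w)\preceq\boldsymbol x(\boldsymbol w)\preceq\boldsymbol z\vee\boldsymbol x(\boldsymbol w)$.

Value is lost only when a coordinate crosses an entire level $l$ continuously. That level has length at least $1/2$. In range $j$, crossing it therefore takes time at least $\nu_{ij}/2^j\ge\Delta_i(l)L/M$. So the total loss up to time $\varepsilon L/(2d)$ is at most $\varepsilon M/2$. In particular, $\boldsymbol z$ is not reached by then.

The tuple of occupied blocks changes at most $21dL$ times. It is thus constant on a closed time interval of length $1/K$. Reversing time on that interval gives the chain. ∎

> **Algorithm 4: BlockPruning**
>
> Compute $\boldsymbol z$ and put $\eta=\varepsilon/(8d)$. For every choice of signs and of orders $\nu_1,\dots,\nu_d$:
> 1. Divide all ranges of coordinate $i$ into blocks of order $\nu_i$. Each coordinate is *live* and starts at its top block.
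> 2. For every nonempty set $S$ of live coordinates, call Find on the product of their current blocks, scaled to a cube. Fix the other live coordinates at the lower ends of their blocks, and dead coordinates at $0$.
> 3. Move each live coordinate that belongs to no successful $S$ down by one block. It dies if no block remains. If any coordinate moved, return to step 2.
> 4. Let $\boldsymbol u$ be the maximum of $\boldsymbol0$ and the vectors returned in the last round, and put $W_i=\lceil u_i\rceil$. Query all feasible vectors $(z_i+s_ik_i)_i$ where $k_i\in[0,2W_i]$ is a multiple of $\max\{1,\lceil\eta W_i\rceil\}$.
>
> Return the best of these vectors and $\boldsymbol z$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and every dr-submodular $f$ satisfying (1), Algorithm 4 returns a vector of value at least $(1-\varepsilon)M$ with probability at least $9/10$. It uses $C(d,\varepsilon)(\log B)^{8\log_2d+7}$ value queries.*

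*Proof.* There are at most $2^d(1+\log_2(21L))^d\le CL$ choices of signs and orders. Each takes at most $21dL^2+1$ rounds. Repeat every call of Find $CL$ times. Then, with probability at least $9/10$, all calls on cubes containing a $K$-chain succeed. By Lemma 8, the exponent of $\log B$ is at most $7+3\log_{4/3}d\le7+8\log_2d$. This also covers the cost of finding $\boldsymbol z$.

If $f(\boldsymbol z)\ge(1-\varepsilon/2)M$, we are done. Otherwise consider the signs and orders from Lemma 11, and call its blocks the *targets*.

No active coordinate ever moves below its target. Indeed, let $S$ be the set of active coordinates currently at their targets. All other coordinates are fixed at values that dominate the chain. If $S$ is nonempty, its cube contains a $K$-chain by (S1), so that call succeeds.

At termination, every live coordinate belongs to a successful set. Hence $\boldsymbol u$ is stable, and $(z_i+s_iW_i)_i\in\pi^\circ$ by Lemma 10. For a live coordinate, $u_i$ is at least half the upper end of its current range. So a chain point gives a vector $\boldsymbol x\in\pi^\circ$ with $f(\boldsymbol x)\ge(1-\varepsilon/2)M$ and $0\le s_i(x_i-z_i)\le2W_i$ for all $i$.

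Round $\boldsymbol x$ to the grid of step 4, one coordinate at a time. Coordinates with $W_i=0$ need no rounding. Otherwise, one of $z_i$ and $z_i+s_iW_i$ is at distance at least $W_i/2$ from $x_i$. Move toward it until the first grid value. This covers less than $\eta W_i$, which is at most a fraction $2\eta$ of the way, and it stays in $\pi^\circ$. By concavity along the coordinate and Lemma 1, the loss is at most $4\eta M$. The total rounding loss is at most $\varepsilon M/2$. ∎

## VI. Conclusion

We determined how far the dependence on $B$ in the pruning framework of Guo and Wu can be reduced. Under their condition, the best exponent of $\log B$ in fixed dimension $d\ge4$ lies between $\lfloor\log_3(2d+1)\rfloor-1$ and $8\log_2d+7$, for every fixed ratio in $(0,1)$. Pseudo-polynomially many queries are therefore unnecessary, while $\mathrm{poly}(d,\log B)$ queries are insufficient even when pruning leaves a single vector.

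The constant in the exponent and the best factor $C(d,\varepsilon)$ remain open. Our bound on approximation also uses $f(\boldsymbol0)<0$, and we do not know whether the ratio $1/2$ is attainable under (1) with $\mathrm{poly}(d,\log B)$ queries when $f(\boldsymbol0)\ge0$.
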